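# An Elementary Proof of the One-Layer Reformulation of Risk-Averse Motion Planning with Strictly Feasible Risk Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Dixit, Ahmadi and Burdick, which rewrites a model predictive control (MPC) problem with coherent-risk obstacle avoidance constraints as a one-layer minimization. The noise takes finitely many values, the obstacles are polytopes and, as in the original proof, the constraints defining the risk envelope are strictly feasible. We give a short, self-contained proof. The constraints of the envelope are removed one at a time, and each multiplier is an infimum of ratios. No duality, minimax or separation theorem is used. The printed statement needs a few corrections, which we list and justify by counterexamples. We also show that the theorem can fail without strict feasibility.

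## 1. Introduction

A robot that moves among uncertain obstacles must weigh rare collisions against progress toward its goal. MPC is a natural setting for this decision, since it replans under explicit constraints at every step. Robust MPC guards against every admissible disturbance [1], while stochastic MPC bounds the probability of a violation [2]. Coherent risk measures [3] range from the mean to the worst case, and they take the size of a violation into account. Evaluating such a measure is itself an optimization, so a risk-constrained planner contains nested optimization problems.

Several works remove this nesting. In [4], the authors treated moving obstacles with the conditional value-at-risk (CVaR). The entropic value-at-risk (EVaR) was handled in [5] by exponential cone duality. In [6], conic duality and an interchange of risk and infimum were applied to multistage control. In [7], Dixit, Ahmadi and Burdick allowed a risk envelope described by a general convex function $g$. Their main theorem [7, Theorem 3] gives an equivalent one-layer problem in terms of the conjugate $g^*$. Conjugate formulas of the same kind were derived earlier in robust optimization, from Lagrangian and Fenchel duality [8, 9].

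The difficult step in [7] is the existence of optimal multipliers. It is taken from Slater's strong duality theorem, whose usual proof separates two convex sets and then rules out a vertical hyperplane [10, Section 5.3.2]. The work closest to ours in method is that of Basu, Martin and Ryan [11, Theorem 5.2]. They proved Slater's theorem without separation, by developing Fourier–Motzkin elimination and a duality theory for semi-infinite linear programs. Elimination also proves the minimax theorem for matrix games [12].

This paper proves [7, Theorem 3] from a single inequality between two ratios. We cover scalar and vector-valued $g$, under the strict feasibility that the original proof uses and with the corrections listed in Remark 1. The devices are classical. Choosing a number between two families of ratios is the step behind Fourier–Motzkin elimination and Helly's extension argument [13]. Treating two functions first and then inducting is the pattern of Kneser's minimax proof [14]. We claim no priority for these devices, and Lemma 1 may well be folklore. Our contribution is to reduce the whole planning theorem to that lemma.

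Section 2 recalls risk envelopes, and Section 3 states the planning problem. Section 4 contains the theorem, whose complete proof consists of one paragraph there together with Appendices A and B. Section 5 gives the counterexamples, and Section 6 concludes.

**Notation:** We write $\mathbb Z_a^b=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. The symbols $\succeq$, $\succ$ and $\circ$ denote componentwise inequalities and products, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. As in [7],

- $k$ indexes prediction steps,
- $j$ indexes outcomes,
- $l$ indexes obstacles and $i$ indexes their faces.

## 2. Preliminaries

Consider $J$ outcomes with probability mass function $p$. A random variable is a vector $X\in\mathbb R^J$, and $\mathbb E[qX]=\sum_j p(j)q(j)X(j)$.

**Definition 1** (Risk envelope). Let $\mathcal C\subseteq\mathbb R^J$ be convex, and let $g=(g_1,\dots,g_{n_g}):\mathcal C\to\mathbb R^{n_g}$ have convex components. The associated envelope, assumed nonempty, and its coherent risk measure are

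$$
\mathcal Q=\{q\in\mathcal C \mid g(q)\preceq 0,\ q\succeq 0,\ \mathbb E[q]=1\},\qquad \rho(X)=\sup_{q\in\mathcal Q}\mathbb E[qX]. \tag{1}
$$

**Definition 2** (Scaled conjugate). For $\lambda\succeq0$ and $z\in\mathbb R^J$, let

$$
\Phi(\lambda,z)=\sup_{q\in\mathcal C}\{\langle z,q\rangle-\langle\lambda,g(q)\rangle\}. \tag{2}
$$

For scalar $g$ and $\lambda>0$, factoring out $\lambda$ gives $\Phi(\lambda,z)=\lambda g^*(\lambda^{-1}z)$, the expression in [7, Theorem 3]. If $g$ applies one function $\bar g$ to each coordinate and $\lambda\succ0$, the supremum splits into $\sum_j\lambda^j\bar g^*(z^j/\lambda^j)$, the expression in [7, Remark 2]. Formula (2) also gives these expressions a meaning when a multiplier is zero.

In the examples below, $\alpha\in(0,1)$. In each of them, $\mathbf 1$ is interior to $\mathcal C$ and $g(\mathbf 1)\prec0$.

### 2.1. Conditional Value-at-Risk

Here $\mathcal C=\mathbb R^J$ and $g_j(q)=q(j)-1/(1-\alpha)$ for $j\in\mathbb Z_1^J$.

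### 2.2. Entropic Value-at-Risk

Here $\mathcal C=\{q\succeq0\}$ and $g(q)=\mathbb E[q\ln q]+\ln(1-\alpha)$, with $0\ln0=0$.

### 2.3. g-entropic risk measures

Here $g(q)=\mathbb E[\varphi(q)]-\beta$ and $\mathcal C=I^J$. The function $\varphi$ is convex on an interval $I$ with $1$ in its interior, $\varphi(1)=0$, and $\beta>0$. The total variation distance (TVD) measure has $\varphi(x)=|x-1|$, $I=\mathbb R$ and $\beta=2\alpha$.

## 3. Problem Statement

Following [7], the predicted trajectory and the disturbance feedback policy $(K,\eta)$ satisfy

$$
x_{k+1}=Ax_k+Bu_k+D\delta_k,\quad y_k=Cx_k,\quad u_k=\sum_{m=0}^{k-1}K_{k-m}\delta_m+\eta_k,\quad x_0=x(t). \tag{3}
$$

**Assumption 1.** The state is measured at every step, and $D$ has full rank.

**Assumption 2** (Discrete process noise). The $\delta_k$ are i.i.d. and take finitely many values.

There are $L$ obstacles. Obstacle $l$ is a polytope with $m_l$ faces, whose nominal outer normals are $c_{i,l}\neq0$. It is randomly rotated and translated about a nominal trajectory.

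**Assumption 3** (Discrete measurement noise). The rotation and translation of each obstacle take finitely many values.

For each pair $(l,k)$, the output and the obstacle therefore have finitely many joint outcomes $j\in\mathbb Z_1^J$. In outcome $j$, let $y_k^j$ be the output and $R_{l,k}^j$ the rotation. The obstacle then has unit outer normals $n_{i,l,k}^j=R_{l,k}^jc_{i,l}/\|c_{i,l}\|$ and face offsets $b_{i,l,k}^j$. The safe set and the distance to it are

$$
\mathcal S_{l,k}^j=\bigcup_{i=1}^{m_l}\{z\mid \langle n_{i,l,k}^j,z\rangle\ge b_{i,l,k}^j\},\qquad \zeta_{l,k}^j=\operatorname{dist}(y_k^j,\mathcal S_{l,k}^j). \tag{4}
$$

**Assumption 4.** The risk measures have the form (1).

The data $J,p,\mathcal C,g$ may depend on $(l,k)$, and we suppress this dependence. Assumption 4 includes both forms of $g$ allowed in [7].

**Assumption 5** (Strict feasibility). For each safety constraint, there is a point $\bar q$ in the relative interior of $\mathcal C$ with $g(\bar q)\prec0$, $\bar q\succ0$ and $\mathbb E[\bar q]=1$.

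This is Slater's condition. It is not listed in [7, Theorem 3], but the proof there asserts and uses it with $\bar q=\mathbf 1$ [7, Appendix B]. Section 5.2 shows that the theorem is false if it is omitted.

**Problem 1.** Given a horizon $N$, a stage cost $r$, polyhedral constraint data and risk tolerances, solve

$$
\min_{K,\eta}\ \rho\Big(\sum_{k=0}^{N-1}r(x_k,u_k)\Big) \tag{5a}
$$

subject to (3) and, for all $k\in\mathbb Z_0^{N-1}$ and $l\in\mathbb Z_1^L$,

$$
\rho(F_xx_{k+1}-g_x)\preceq\epsilon_x\mathbf 1,\quad \rho(F_uu_k-g_u)\preceq\epsilon_u\mathbf 1,\quad \rho(F_fx_N-g_f)\preceq\epsilon_f\mathbf 1, \tag{5b}
$$

$$
\rho(\zeta_{l,k})\le\epsilon_l. \tag{5c}
$$

In the state, control and terminal constraints (5b), $\rho$ acts row by row.

## 4. Risk-Constrained Receding Horizon Planning

We first exchange one constraint for one multiplier. Repeating this step reformulates the safety constraint (5c), and the theorem follows.

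### 4.1. Removing One Constraint

**Lemma 1** (One multiplier). *Let $T$ be a convex set, $f:T\to\mathbb R$ concave, and $G:T\to\mathbb R$ convex and negative somewhere. Suppose that either*

*(a) $f\le0$ wherever $G\le0$, or*

*(b) $G$ is affine and positive somewhere, and $f\le0$ wherever $G=0$.*

*Then*

$$
\lambda=\inf\{f(q)/G(q)\mid q\in T,\ G(q)<0\} \tag{6}
$$

*is finite, and $f\le\lambda G$ on all of $T$. In case (a), $\lambda\ge0$.*

*Proof.* See Appendix A. ∎

### 4.2. Safety Constraint Reformulation

Fix a policy and a pair $(l,k)$, and omit these two indices. Let $h,\lambda_1\in\mathbb R^J$, $\lambda_2\in\mathbb R^{n_g}$ and $\nu\in\mathbb R$. We call $v=(h,\lambda_1,\lambda_2,\nu)$ *admissible* if

$$
h,\lambda_1,\lambda_2\succeq0,\qquad \forall j\ \exists i:\ \ y^j+h^jn_i^j\in\mathcal S^j. \tag{7}
$$

Its value is

$$
V(v)=\Phi\big(\lambda_2,\ p\circ(h+\nu\mathbf 1)+\lambda_1\big)-\nu. \tag{8}
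$$

By (2), $V(v)=\sup_{q\in\mathcal C}\Lambda_v(q)$, where

$$
\Lambda_v(q)=\mathbb E[qh]+\langle\lambda_1,q\rangle-\langle\lambda_2,g(q)\rangle+\nu(\mathbb E[q]-1). \tag{9}
$$

**Lemma 2** (Safety constraint). *Under Assumptions 2–4, every admissible $v$ satisfies $V(v)\ge\rho(\zeta)$. If Assumption 5 also holds, some admissible $v$ satisfies $V(v)=\rho(\zeta)$.*

*Proof.* See Appendix B. ∎

### 4.3. The One-Layer Optimization

**Theorem 3.** *Under Assumptions 1–5, Problem 1 is equivalent to*

$$
\begin{aligned}
\min_{K,\eta,(v_{l,k})}\quad&\rho\Big(\sum_{k=0}^{N-1}r(x_k,u_k)\Big)\\
\text{s.t.}\quad& v_{l,k}\text{ satisfies (7)},\quad V(v_{l,k})\le\epsilon_l\qquad\forall l\in\mathbb Z_1^L,\ k\in\mathbb Z_0^{N-1},\\
&\text{(3), (5b)}.
\end{aligned}\tag{10}
$$

*More precisely, a policy is feasible for Problem 1 if and only if it extends to a feasible point of (10). The two problems have the same optimal value and the same optimal policies.*

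*Proof.* Fix a policy. By Lemma 2, $\rho(\zeta_{l,k})\le\epsilon_l$ holds exactly when some admissible $v_{l,k}$ has $V(v_{l,k})\le\epsilon_l$. Different pairs $(l,k)$ have separate auxiliary variables, so these choices are independent. The cost and the remaining constraints are the same in both problems and involve no auxiliary variable. ∎

**Remark 1** (Relation to the printed statement). Problem (10) is the program of [7, Theorem 3], with the dependence of the multipliers on $(l,k)$ made explicit and with four corrections. Section 5.1 shows that each is necessary.

1. The printed theorem has $\lambda_1\le0$. We use $\lambda_1\succeq0$, as [7, Lemma 2] does.
2. The condition $h\succeq0$ appears in [7, Appendix B] but is missing from the printed program.
3. The step $h^j$ is taken along a normal of the rotated obstacle. The printed program writes the nominal normal $c_{i,l}/\|c_{i,l}\|$.
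4. Zero entries of $\lambda_2$ are allowed and are interpreted by (2). This agrees with the printed constraint $\lambda_2\ge0$ and with the CVaR and TVD linear programs in [7], although [7, Appendix B] excludes $\lambda_2=0$.

**Remark 2** (What has been simplified). The proof in [7] forms a dual program, invokes strong duality, and then merges nested minimizations. The proof here uses the definition of convexity, the distance to a half-space, and the existence of infima in $\mathbb R$. It needs neither closedness of $\mathcal Q$ nor continuity of $g$, and it treats scalar and vector-valued $g$ together. In [11], elimination creates new families of inequalities that must be tracked from round to round. Here convexity replaces each pair of points by a single point of $T$, so every round starts from the same situation with one constraint fewer.

### 4.4. Properties without Strict Feasibility

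By the first part of Lemma 2, every policy feasible for (10) is feasible for Problem 1, even if Assumption 5 fails. The next result is not needed for Theorem 3. It shows that, under mild regularity, the converse can fail only for policies that meet some safety constraint with equality.

**Proposition 1.** *Let Assumptions 2–4 hold with $p\succ0$. Suppose that each component of $g$, extended by $+\infty$ outside $\mathcal C$, is lower semicontinuous, and that the relative interior of $\mathcal C$ contains some $\bar q\succ0$ with $\mathbb E[\bar q]=1$. If $\rho(\zeta)<\epsilon$, then some admissible $v$ with $\lambda_2\succ0$ has $V(v)\le\epsilon$.*

*Proof.* See Appendix C. ∎

The conditions on $g$ and $\mathcal C$ hold automatically when $\mathcal C=\mathbb R^J$.

## 5. Examples

In all the examples, $N=1$, the process noise is constant, and the constraints (5b) are vacuous. The output is $y=0\in\mathbb R^2$, and there is one obstacle, with nominal shape $[-1,1]^2$ and tolerance $\epsilon$. Problem 1 is then feasible exactly when $\rho(\zeta)\le\epsilon$.

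### 5.1. The four corrections

Take $J=1$, center the square at the origin, and use TVD, so that $g(q)=|q-1|-2\alpha$. Then

$$
\rho(\zeta)=1,\qquad \Phi(\lambda_2,0)=2\alpha\lambda_2,\qquad V(v)\ge\Lambda_v(1)=h+\lambda_1+2\alpha\lambda_2.
$$

We undo the corrections of Remark 1 one at a time.

1. Require $\lambda_1\le0$, and let $\epsilon=1/2$. Then $v=(1,-1,1/4,0)$ has $V(v)=\alpha/2<\epsilon$, although Problem 1 is infeasible.
2. Allow $h<0$, and let $\epsilon=1/2$. The step $h=-1$ reaches the opposite edge. Then $v=(-1,0,1/4,1)$ has $V(v)=\alpha/2-1<\epsilon$, although Problem 1 is infeasible.
3. Rotate the square by $\pi/4$, keep the nominal normals, and let $\epsilon=6/5$. These directions point at the vertices, so $V(v)\ge h\ge\sqrt2>\epsilon$, although Problem 1 is feasible.
4. Require $\lambda_2>0$, and let $\epsilon=1$. Then $V(v)\ge1+2\alpha\lambda_2>\epsilon$, although Problem 1 is feasible.

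### 5.2. An envelope that is not strictly feasible

Take $J=2$ and $p=(1/2,1/2)$. The square is centered at the origin in the first outcome and is far away in the second, so $\zeta=(1,0)$. On $\mathcal C=\mathbb R^2$, let

$$
g(q)=\big((|q(1)-1|-\alpha)^+\big)^2 .
$$

This function is convex, and $\mathcal Q=\{(1+s,1-s)\mid |s|\le\alpha\}$. The risk tends to the mean as $\alpha\to0$ and to the maximum as $\alpha\to1$, so it meets every condition of [7, Assumption 4].

Problem 1 is feasible for $\epsilon=\rho(\zeta)=(1+\alpha)/2$. However, every admissible $v$ has $h\succeq\zeta$. For all sufficiently small $s>0$, it follows that

$$
V(v)\ge\Lambda_v(1+\alpha+s,\,1-\alpha-s)\ge\epsilon+s/2-\lambda_2s^2>\epsilon .
$$

Hence (10) is infeasible.

## 6. Conclusions

For finitely many outcomes and a strictly feasible risk envelope, the corrected one-layer reformulation of [7] follows by repeating one comparison of ratios. Formula (6) supplies every multiplier, and no duality theory is needed. The argument establishes exactness and is not proposed as a numerical method. We have not examined the constraint tightening, recursive feasibility or task completion results of [7], on which Theorem 3 does not depend.

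## Appendix A. Proof of Lemma 1

Let $q,q'\in T$ satisfy $G(q)<0<G(q')$. The convex combination

$$
q''=\frac{G(q')\,q-G(q)\,q'}{G(q')-G(q)}\in T
$$

has $G(q'')\le0$, with equality if $G$ is affine. In both cases, therefore, $f(q'')\le0$. Concavity gives $G(q')f(q)-G(q)f(q')\le0$, and dividing by $-G(q)G(q')>0$ yields

$$
\frac{f(q')}{G(q')}\le\frac{f(q)}{G(q)}. \tag{A.1}
$$

The set of ratios in (6) is nonempty. It is bounded below by $0$ in case (a), and by the left side of (A.1) in case (b). So $\lambda$ is finite, and it is nonnegative in case (a).

The inequality $f\le\lambda G$ holds where $G<0$ by (6), where $G>0$ by (A.1), and where $G=0$ by hypothesis. ∎

## Appendix B. Proof of Lemma 2

*Lower bound.* Let $v$ be admissible. By (7), some point of $\mathcal S^j$ lies at distance $h^j$ from $y^j$, so $\zeta\preceq h$. For every $q\in\mathcal Q$, formula (9) gives

$$
\mathbb E[q\zeta]\le\mathbb E[qh]\le\Lambda_v(q)\le V(v).
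$$

Hence $\rho(\zeta)\le V(v)$.

*Attainment.* The point of the $i$-th half-space in (4) nearest to $y^j$ is $y^j+(b_i^j-\langle n_i^j,y^j\rangle)^+n_i^j$. Choosing the nearest half-space for each $j$ shows that $h=\zeta$ meets the conditions on $h$ in (7).

The concave function $f(q)=\mathbb E[q\zeta]-\rho(\zeta)$ is nonpositive at every $q\in\mathcal C$ that satisfies the list of constraints

$$
g_1(q)\le0,\ \dots,\ g_{n_g}(q)\le0,\qquad -q(1)\le0,\ \dots,\ -q(J)\le0,\qquad 1-\mathbb E[q]=0 .
$$

Pick an inequality $G\le0$ from the list, and let $T$ be the set of points of $\mathcal C$ that satisfy the other listed constraints. This set is convex and contains $\bar q$, and $G(\bar q)<0$. Lemma 1(a) gives $\lambda\ge0$ with $f-\lambda G\le0$ on $T$. Replace $f$ by $f-\lambda G$, which is again concave on $\mathcal C$, and delete the inequality from the list. Repeat until only the equality remains.

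Now let $G(q)=1-\mathbb E[q]$. If $G$ vanishes on all of $\mathcal C$, put $\nu=0$. Otherwise $G$ takes both signs on $\mathcal C$, because it is affine and vanishes at the relative interior point $\bar q$. In that case, let $\nu$ be the multiplier given by Lemma 1(b) with $T=\mathcal C$. Either way, the current $f$ satisfies $f-\nu G\le0$ on $\mathcal C$.

Collect the multipliers of $g\preceq0$ in $\lambda_2\succeq0$, and those of $-q\preceq0$ in $\lambda_1\succeq0$. The last inequality reads

$$
\mathbb E[q\zeta]-\rho(\zeta)-\langle\lambda_2,g(q)\rangle+\langle\lambda_1,q\rangle+\nu(\mathbb E[q]-1)\le0\qquad\forall q\in\mathcal C .
$$

By (9), the admissible tuple $v=(\zeta,\lambda_1,\lambda_2,\nu)$ has $V(v)\le\rho(\zeta)$. The lower bound gives equality. ∎

## Appendix C. Proof of Proposition 1

Since $p\succ0$, the set $\Delta=\{q\succeq0\mid\mathbb E[q]=1\}$ is compact. Choose $\epsilon'$ with $\rho(\zeta)<\epsilon'<\epsilon$. The compact set $\{q\in\Delta\mid\mathbb E[q\zeta]\ge\epsilon'\}$ does not meet $\mathcal Q$. On this set, the lower semicontinuous function $\max_m g_m$ is positive, so it exceeds some constant $\theta>0$. Put $g'=g-\theta\mathbf 1$, and let $\mathcal Q'$ be its envelope. Then $\mathbb E[q\zeta]<\epsilon'$ on $\mathcal Q'$.

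Take $q_0\in\mathcal Q$. For $s\in(0,1]$, the point $(1-s)q_0+s\bar q$ is positive, has mean one and lies in the relative interior of $\mathcal C$. At this point $g'\preceq s\,g(\bar q)-\theta\mathbf 1$, which is negative for small $s$. Thus $g'$ satisfies Assumption 5.

Each $g'_m$ is bounded below on $\Delta$, by lower semicontinuity. For sufficiently small $\tau>0$, the concave function

$$
f(q)=\mathbb E[q\zeta]-\epsilon-\tau\langle\mathbf 1,g'(q)\rangle
$$

is therefore nonpositive on $\mathcal Q'$. The removal of constraints in Appendix B used only that $f$ is concave on $\mathcal C$ and nonpositive on the envelope. Applied to this $f$ and to $g'$, it gives $\lambda_1,\mu\succeq0$ and $\nu\in\mathbb R$ with

$$
\mathbb E[q\zeta]-\langle\mu+\tau\mathbf 1,g'(q)\rangle+\langle\lambda_1,q\rangle+\nu(\mathbb E[q]-1)\le\epsilon\qquad\forall q\in\mathcal C .
$$

Replacing $g'$ by $g\succeq g'$ only lowers the left side. Hence $v=(\zeta,\lambda_1,\mu+\tau\mathbf 1,\nu)$ is admissible, has $\lambda_2\succ0$, and satisfies $V(v)\le\epsilon$. ∎
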